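# Sharp Bayesian Regret for Combinatorial Gaussian Process Bandits with Volatile Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case Bayesian regret of the combinatorial volatile Gaussian process (GP) semi-bandit with horizon $T$, super arms of size at most $K$, and noise variance $\varsigma^2$. Sandberg, Åkerblom and Haghir Chehreghani bounded this regret by $O(K\sqrt{T\gamma_{TK}\log(TK)})$, where $\gamma_{TK}$ is the maximum information gain. For a centred Matérn prior of any smoothness $\nu>0$ on $[0,1]^d$, $d\ge2$, we show that Thompson sampling has regret at most
$$(2+o(1))\,\varsigma\sqrt{\frac{Kd-\min(\nu,1)}{2\nu+d}\;T\,\gamma_{TK}\log(TK)}.$$
We also show that adaptively chosen arm sets force the same regret, including the constant, on every algorithm. The size $K$ may be fixed or grow polynomially in $T$. For the squared exponential prior we determine the order, $\sqrt{TK\gamma_{TK}\log\log T}$, and the constant when $K=1$ or $K\to\infty$. For the remaining $K$, our two bounds differ by a factor of at most $\sqrt{4/3}$.

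## 1 Introduction

In a multi-armed bandit, an agent learns which actions are good from the rewards of those it tries. In a combinatorial semi-bandit, an action is a set of base arms, called a super arm, and each of its members returns a reward. Arms are volatile if their availability changes between rounds, as happens when they carry contexts. A GP prior links the rewards of nearby arms and so makes a continuum of arms learnable.

**Table 1.** Regret under a GP prior. The notation and the range of $K$ are given in Sections 2 and 3. SE stands for squared exponential.

| Work | Arms | Combinatorial | Order of upper bound | Matching lower bound |
|---|---|---|---|---|
| Russo & Van Roy (2014) | finite, volatile | no | $\sqrt{T\gamma_T\log T}$ | – |
| Takeno et al. (2023; 2024) | infinite, static | no | $\sqrt{T\gamma_T\log T}$ | – |
| Zheng (2026), SE | infinite, static | no | $\sqrt T\log\log T$ | up to $\log\log T$ |
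| Sandberg et al. (2025) | infinite, volatile | yes | $K\sqrt{T\gamma_{TK}\log T}$ | – |
| **Here**, Matérn | infinite, volatile | yes | $\sqrt{TK\gamma_{TK}\log T}$ | up to $1+o(1)$ |
| **Here**, SE | infinite, volatile | yes | $\sqrt{TK\gamma_{TK}\log\log T}$ | up to $\sqrt{4/3}+o(1)$ |

Table 1 lists the closest results. Srinivas et al. (2012) introduced regret bounds based on information gain, and Russo & Van Roy (2014) proved Bayesian bounds for volatile arms. Sandberg et al. (2025), building on Nika et al. (2022), treated arms that are infinite, volatile and combinatorial at once. Theirs is the theorem we improve.

Several other results bear on it:

- For static arms, the regret is close to $\sqrt T$ because the selected arms concentrate at the maximizer (Scarlett, 2018; Iwazaki, 2025; Zheng, 2026). Volatile arm sets can prevent this concentration.
- The multiplicative cost of selecting several arms at once has been made additive for linear semi-bandits (Takemura et al., 2021) and for frequentist parallel GP bandits (Takeno & Iwazaki, 2026).
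- Zheng (2026) showed that the standardized posterior error after $n$ observations has a supremum of worst-case order $\sqrt{\log\log n}$ for the SE kernel and $\sqrt{\log n}$ for Matérn kernels.
- Janz et al. (2026) determined $\gamma_n$ up to constant factors for both families.

The ideas in the second and third items account for the *order* of our upper bounds. To our knowledge, the constants and the lower bounds are new. Our contributions are the following.

- We prove a lower bound for all algorithms under the standard centred Matérn and SE priors.
- We prove that Thompson sampling attains it, with the same leading constant, for every Matérn kernel. For the SE kernel the same holds when $K=1$ or $K\to\infty$.
- We obtain the leading constant of $\gamma_n$ for both families, which makes the bounds explicit.

## 2 Setup and Algorithms

### 2.1 Problem formulation

We use the model of Sandberg et al. (2025). The base arms form a set $\mathcal A\subset\mathbb R^d$, and $f\sim\mathcal{GP}(\mu,k)$ with $k(a,a)\le1$. In round $t$ the agent is shown a finite set $\mathcal A_t\subset\mathcal A$ and a nonempty family $\mathcal S_t$ of subsets of $\mathcal A_t$, each of size at most $K$. It selects $\mathbf a_t\in\mathcal S_t$. For each $a\in\mathbf a_t$ it observes $f(a)$ plus independent $\mathcal N(0,\varsigma^2)$ noise.

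An *environment* is a rule that produces $(\mathcal A_t,\mathcal S_t)$ from the past observations and selections and from independent randomness. It has no other access to $f$. The history $H_t$ consists of the past together with $(\mathcal A_t,\mathcal S_t)$.

For any function $g$ and any set or tuple $\mathbf a$, write $g(\mathbf a)=\sum_{a\in\mathbf a}g(a)$. The Bayesian regret is
$$\mathrm{BR}(T)=\mathbb E\sum_{t=1}^T\Big(\max_{\mathbf a\in\mathcal S_t}f(\mathbf a)-f(\mathbf a_t)\Big).$$
Throughout, $n=TK$.

### 2.2 Bayesian framework for combinatorial Gaussian process bandits

A *design* $D$ is a finite list of base arms, with repetitions allowed. Its posterior covariance is
$$k_D=k-k(\cdot,D)\big(k(D,D)+\varsigma^2I\big)^{-1}k(D,\cdot).$$
Given $H_t$, the posterior has mean $\mu_{t-1}$, covariance $k_{t-1}$ and variance $\sigma^2_{t-1}$. Thompson sampling (GP-TS) draws a fresh $g_t\sim\mathcal{GP}(0,k_{t-1})$ and selects a maximizer of $\mu_{t-1}+g_t$ over $\mathcal S_t$.

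Write $k'\preceq k$ if $k-k'$ is positive semidefinite. We use three standard facts.

- **(F1)** If $k'\preceq k$, then $k'_D\preceq k_D$. This is monotonicity of the Schur complement, and it also holds for complex Hermitian kernels.
- **(F2)** The expectation of a convex functional of a centred Gaussian process increases with the covariance, by Jensen's inequality.
- **(F3)** A finite-valued supremum $W$ of centred jointly Gaussian variables with variances at most 1 satisfies $\mathbb Ee^{\lambda(W-\mathbb EW)}\le e^{\lambda^2/2}$. Hence $\operatorname{Var}W\le1$. Also, the maximum of $N$ such suprema with means at most $b$ has mean at most $b+\sqrt{2\log N}$.

### 2.3 Information gain

Let $I_k(D)=\frac12\log\det(I+\varsigma^{-2}k(D,D))$ and $\gamma_n=\sup_{|D|\le n}I_k(D)$. The map $k\mapsto I_k(D)$ is monotone, concave and subadditive. Put $\Sigma_t=k_{t-1}(\mathbf a_t,\mathbf a_t)$, the covariance matrix of the selected base arms, and $v_t=\operatorname{tr}\Sigma_t$. The chain rule gives
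$$\sum_t\log(1+v_t/\varsigma^2)\le\sum_t\log\det(I+\Sigma_t/\varsigma^2)\le2\gamma_n.\tag{1}$$

The SE kernel is $e^{-|x-y|^2/2\ell^2}$. The Matérn kernel is $\int S(\omega)e^{2\pi i\omega\cdot(x-y)}d\omega$, where
$$S(\omega)=c_\nu(\omega_*^2+|\omega|^2)^{-\nu-d/2},\qquad \omega_*^2=\nu/(2\pi^2\ell^2),$$
and $c_\nu$ makes the variance 1. For each kernel we define a resolution $m$, an exponent $\kappa$ and a sequence $G_n$.

| Kernel | $m$ | $\kappa$ | $G_n$ |
|---|---|---|---|
| Matérn | $n^{1/(2\nu+d)}$ | $\min(\nu,1)$ | $\frac{m^d}2\int_{\mathbb R^d}\log\big(1+c_\nu\varsigma^{-2}\lvert\omega\rvert^{-2\nu-d}\big)d\omega$ |
| SE | $\log n/\log\log n$ | $1$ | $\frac{m^d\log n}{2(d+1)!}$ |

Lemma 8 shows that $\gamma_n\sim G_n$ on $[0,1]^d$. We write $\bar v=2\varsigma^2G_n/n$.

## 3 Regret Analysis

We begin with the finite case, which supplies the summation lemma used later. The main theorem concerns the infinite case. All proofs are in Appendix A.

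### 3.1 Finite case

The bounds of Sandberg et al. contain the factor $\sqrt{\lambda_K^*+\varsigma^2}$, where $\lambda^*_K$ is the supremum of the largest eigenvalue of $\Sigma_t$. For our kernels on the cube, $\lambda_K^*=K$. The next lemma replaces this factor by an additive term. Its first statement is the standard argument of Russo & Van Roy (2014).

**Lemma 1.** GP-TS satisfies $\mathrm{BR}(T)=\mathbb E\sum_tg_t(\mathbf a_t)$. Moreover, with $\Lambda=\log(1+K/\varsigma^2)$, all $Z_1,\dots,Z_T\ge0$ satisfy
$$\sum_tZ_t\sqrt{Kv_t}\le\varsigma\sqrt{2K\gamma_n\textstyle\sum_tZ_t^2}+\frac{2K\gamma_n}{\Lambda}\max_tZ_t.$$

**Theorem 1 (Finite regret bound).** Suppose $|\mathcal A_t|\le N$ for all $t$, where $N\ge K$. For every GP prior, GP-TS satisfies
$$\mathrm{BR}(T)\le\varsigma\sqrt{2n\gamma_n\big(1+2\log\tfrac NK\big)}+\frac{2K\gamma_n}{\Lambda}\sqrt{1+2\log\tfrac{TN}K}.$$

The leading term contains neither $\lambda_K^*$ nor a confidence parameter that grows with $T$. For $K=1$ and static arms, Takeno et al. (2024) had already removed the latter.

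### 3.2 Infinite case

**Assumption 1.** We have $\mathcal A=[0,1]^d$ with $d\ge2$, $\mu=0$, and $k$ is a Matérn or SE kernel. The parameters $d,\nu,\ell,\varsigma$ are fixed and $T\to\infty$. The size $K=K(T)$ satisfies $1\le K\le T^\alpha$ for a fixed $\alpha$, with $\alpha<\nu/(\nu+d)$ for Matérn and $\alpha<1$ for SE.

This assumption holds from now on. It implies $KG_n\log n=o(T)$.

The informal reason for the constant is as follows. Super arms compete only when their posterior means nearly agree. The competitors therefore lie near a level set of $(a_1,\dots,a_K)\mapsto\sum_if(a_i)$, which contains about $m^{Kd-\kappa}$ distinguishable super arms.

For the upper bound we must rule out strong correlations between distant base arms, since these could cancel the level constraint.

**Lemma 2 (Distant arms decorrelate).** Let $k$ be Matérn, and fix $K$ and $\eta\in(0,1)$. Let $\Delta_t$ be the maximum of $|k_{t-1}(a,a')|$ over $a,a'\in\mathbf a_t$ with $|a-a'|\ge m^{-1+\eta}$, or 0 if there is no such pair. Then $\sum_t\Delta_t=o(G_n)$, uniformly over all sequences of super arms.

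For the lower bound we need a design that spends the information budget (1) at an even rate. It must also tolerate small displacements of its points, which the environment uses to equalize posterior means.

**Lemma 3 (A hard design).** Fix $J\in\mathbb N$ and a small $\delta>0$, and let $K=Jr$ with $r\in\mathbb N$. There are $C=C(d)$ and $c>0$, independent of $T$, for which the following holds with $\operatorname{seg}(x)=x+[-c/m,c/m]e_2$. For large $T$ there exist a warm-up sequence of $o(T)$ super arms and finitely many blocks $X_1,X_2,\ldots\subset\mathcal A$ such that:

(a) Each block has $\Theta(m^d)$ points, is $3c/m$-separated, and has all its segments in $\mathcal A$. Also $(1-C\delta)JT\le\sum_i|X_i|\le JT$.

(b) After the warm-up, the posterior variance is at most $m^{-2\kappa+o(1)}$ on $\mathcal A$.

(c) Let $D$ consist of the warm-up and at most $r$ points of $\operatorname{seg}(x)$ for each $x$ in each of $X_1,\dots,X_i$. Let $\tilde X$ consist of one point of $\operatorname{seg}(x)$ for each $x\in X_i$. Then $k_D(\tilde X,\tilde X)\succeq(1-C\delta)\bar vI$.

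We can now state the main result. Put
$$\Psi(x)=2\varsigma\sqrt{x\,T\,\gamma_{TK}\log m}.$$

**Theorem 2 (Infinite regret bounds).** Under Assumption 1:

(i) There is an environment in which every algorithm has $\mathrm{BR}(T)\ge(1-o(1))\Psi(Kd-\kappa)$.

(ii) For a Matérn kernel, GP-TS has $\mathrm{BR}(T)\le(1+o(1))\Psi(Kd-\kappa)$.

(iii) For the SE kernel, GP-TS has $\mathrm{BR}(T)\le(1+o(1))\Psi(Kd)$. If $K=1$, it has $\mathrm{BR}(T)\le(1+o(1))\Psi(d-1)$.

The upper bounds are uniform over environments.

The optimal worst-case regret therefore has order
$$(TK)^{\frac{\nu+d}{2\nu+d}}\sqrt{\log T}\quad\text{(Matérn)},\qquad\sqrt{\frac{TK(\log T)^{d+1}}{(\log\log T)^{d-1}}}\quad\text{(SE)}.$$
This improves the bound of Sandberg et al. by a factor of order $\sqrt K$ for Matérn kernels and $\sqrt{K\log T/\log\log T}$ for the SE kernel. It also covers $\nu\le1$, which their assumption on derivatives excludes.

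## 4 Conclusion

For centred Matérn priors in dimension at least two, we found the worst-case Bayesian regret up to a factor $1+o(1)$ and showed that GP-TS attains it. For the SE kernel with fixed $K\ge2$ we did not determine the constant, and a factor $\sqrt{Kd/(Kd-1)}\le\sqrt{4/3}$ remains. The lower bound uses arm sets that depend on past rewards, so it does not apply to arm sets fixed in advance. We have not treated $d=1$ or the constants of GP-UCB and GP-BayesUCB.

## A Proofs

### A.1 Finite case

**Proof of Lemma 1.** Given $H_t$, the processes $f$ and $\mu_{t-1}+g_t$ are independent and have the same law. Hence $\mathbb E\max_{\mathcal S_t}f=\mathbb E(\mu_{t-1}+g_t)(\mathbf a_t)$ and $\mathbb Ef(\mathbf a_t)=\mathbb E\mu_{t-1}(\mathbf a_t)$. This proves the identity.

The function $\chi(y)=\sqrt{(e^y-1)/y}=(\int_0^1e^{yu}du)^{1/2}$ is increasing and log-convex, with $\chi(0)=1$. Therefore
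$$\frac{\sqrt{e^y-1}-\sqrt y}{y}=\sqrt y\;\frac{\chi(y)-1}{y}$$
is increasing. Comparing its values at $y_t=\log(1+v_t/\varsigma^2)$ and at $\Lambda\ge y_t$ gives $\sqrt{Kv_t}\le\varsigma\sqrt{Ky_t}+Ky_t/\Lambda$. Multiply by $Z_t$, sum, and apply Cauchy–Schwarz and (1). ∎

**Proof of Theorem 1.** Let $\xi_{t,a}=(g_t(a)/\sigma_{t-1}(a))_+$, with $0/0=0$, and let $Z_t^2=K^{-1}\sum_{a\in\mathbf a_t}\xi_{t,a}^2$. Then $g_t(\mathbf a_t)\le Z_t\sqrt{Kv_t}$. For $u\ge0$,
$$Z_t^2\le u+K^{-1}\sum_{a\in\mathcal A_t}(\xi_{t,a}^2-u)_+,\qquad\mathbb E[(\xi_{t,a}^2-u)_+\mid H_t]\le\int_u^\infty\tfrac12e^{-s/2}ds=e^{-u/2}.$$
Taking $u=2\log(N/K)$ gives $\mathbb EZ_t^2\le1+2\log(N/K)$. Taking $u=2\log(TN/K)$ gives $\mathbb E\max_tZ_t^2\le1+2\log(TN/K)$. Now apply Lemma 1 and Jensen's inequality. ∎

### A.2 Infinite case

We first record the regularity of the sample paths, then prove the lemmas, and finally prove Theorem 2.

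**Path regularity.** A Matérn process satisfies $\mathbb E\|f\|_{C^{\nu'}}<\infty$ on bounded sets for every $\nu'<\nu$ (van der Vaart & van Zanten, 2011, Section 3.1, together with Fernique's theorem). The SE process has the expansion
$$f(x)=e^{-x\cdot x/2\ell^2}\sum_{\beta\in\mathbb N_0^d}\xi_\beta\,\frac{(x/\ell)^\beta}{\sqrt{\beta!}},\qquad\xi_\beta\text{ i.i.d. }\mathcal N(0,1).\tag{2}$$
It is therefore entire, and its supremum on any complex polydisc is integrable. By (F2), these bounds hold for $g\sim\mathcal{GP}(0,k_D)$ uniformly in $D$.

Suppose $\nu>2$ or $k$ is SE. Proposition 6.5 of Azaïs & Wschebor (2009) says that a $C^1$ field $Z:\mathbb R^d\to\mathbb R^d$ almost surely has no degenerate zero in a compact set under two conditions:

- the densities of $Z(x)$ are uniformly bounded;
- $\mathbb P(|\det Z'(x)|<u\mid Z(x)=z)\to0$ as $u\to0$, uniformly in $x$ and in $z$ near 0.

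Both hold for $Z=\nabla f$, because $f$ is stationary and its gradient and Hessian at a point are independent nondegenerate Gaussians.

Hence, with probability tending to 1 as $B\to\infty$, the path $f$ is *$B$-regular* in the following sense. Its first and second derivatives are bounded by $B$ on $[-2,2]^d$, and for SE on the complex polydisc of radius 2. In addition, there is a set $\mathcal C$ of at most $B$ points such that
$$|\nabla f(x)|_\infty\ge\rho(x)/B\ \text{ on }\mathcal A,\qquad\text{where }\rho(x)=\min(1,\operatorname{dist}(x,\mathcal C)).$$

For such $f$, cover each set $\{x\in\mathcal A:2^{-j-1}<\rho(x)\le2^{-j}\}$ by $O_B(1)$ balls of radius $c_B2^{-j}$ centred in it. We call these the *balls of scale $j$*. Take $c_B$ small. Then the partial derivative that is largest at the centre keeps modulus at least $2^{-j}/(4B)$ within sup-distance $5dc_B2^{-j}$ of the centre.

**Widths.** Let $\epsilon=\sqrt{\bar v}/\log n$. For $g\sim\mathcal{GP}(0,k_D)$ and a family $\mathcal F$ of tuples, define
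$$W(\mathcal F)=\sup_{\mathbf x\in\mathcal F}\frac{|g(\mathbf x)|}{\operatorname{sd}g(\mathbf x)+\epsilon},\qquad W(\emptyset)=0.$$
This is a regularized form of the posterior width of Zheng (2026).

**Lemma 4.** The following hold uniformly in $D$.

(a) Let $k$ be Matérn and fix $s$ and $\eta>0$. If $\mathcal F$ is a product of $s$ cubes of side at most $m^{-1-\eta}$, then $\mathbb EW(\mathcal F)=O(1)$.

(b) For both kernels, $\mathbb EW(\mathcal A)\le(1+o(1))\sqrt{2d\log m}$.

(c) Let $k$ be SE. Let $\zeta$ be a holomorphic map between the polydiscs of radius 2 in $\mathbb C^{d-1}$ and $\mathbb C^d$ that is real at real points. Suppose that, for some $i$,
$$\mathcal F\subset\{\zeta(y)+se_i:y\in[-1,1]^{d-1},\ |s|\le n^{-1/3}\}.$$
Then $\mathbb EW(\mathcal F)\le(1+o(1))\sqrt{2(d-1)\log m}$, uniformly in $\zeta$.

*Proof.* Suppose $g=P+e$ on $\mathcal F$, where $P$ is linear in $g$ and $\mathbb E\sup|e|\le\epsilon/2$. Then $\operatorname{sd}e\le\epsilon$, so
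$$\mathbb EW(\mathcal F)\le\mathbb E\sup\frac{|P|}{\operatorname{sd}P}+1.$$

(a) Choose a noninteger $\nu'<\nu$ with $(1+\eta)\nu'>\nu$. On each cube, replace $g$ by its Taylor polynomial of degree $\lfloor\nu'\rfloor$. The expected error is $O(m^{-(1+\eta)\nu'})=o(\epsilon)$, since $\bar v\asymp m^{-2\nu}$. The values of $P$ lie in the span of $O(1)$ Gaussian variables. So $|P|/\operatorname{sd}P$ is at most the norm of a standard Gaussian vector of bounded dimension.

(b) For Matérn, use (a) and (F3), and let $\eta\to0$. For SE, Cauchy's estimates show that a Taylor polynomial of degree $O(\log n)$ has expected error $O(1/n)=o(\epsilon)$. Apply Lemma 7, noting that $\log\log n\sim\log m$.

(c) Expand $g(\zeta(y)+se_i)$ to first order in $s$. Replace $g\circ\zeta$ and $(\partial_ig)\circ\zeta$ by Taylor polynomials of degree $O(\log n)$. The expected error is $O(n^{-2/3})=o(\epsilon)$. Apply Lemma 7 with $d-1$ variables. ∎

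**Lemma 5 (Level sets).** Fix $\eta>0$, and let $Y\subset\mathcal A$ be deterministic and $1/R$-separated. With probability tending to 1 as $R\to\infty$, uniformly in $Y$, every interval of length $R^{-\kappa}$ contains $f(y)$ for at most $R^{d-\kappa+\eta}$ points $y\in Y$.

*Proof.* For $\nu\le2$ we use local nondeterminism, as in Pitt (1978). A smooth bump of height 1 and radius $h\le\sqrt d$ has squared norm $O(h^{-2\nu})$ in the reproducing kernel Hilbert space (RKHS). Testing a prediction error against this bump gives
$$\operatorname{Var}\big(f(y)\mid f(y_1),\dots,f(y_j)\big)\ge c\min_i|y-y_i|^{2\nu}.$$
Let $N$ be the count for a fixed interval, so that $\mathbb EN=O(R^{d-\kappa})$. Since $\nu\le d$, we have $\sum_{y\in Y\setminus\{y_i\}}|y-y_i|^{-\nu}=O(R^d\log R)$. Conditioning on $j$ values therefore gives
$$\mathbb EN^{j+1}\le C_jR^{d-\kappa}\log R\cdot\mathbb EN^j.$$
Apply Markov's inequality with a large fixed $j$, and take a union bound over $O(R^{1+\kappa})$ intervals covering $[-R,R]$. This proves the claim, because $\mathbb P(\|f\|_\infty>R)\to0$.

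In the remaining cases $\kappa=1$, and it suffices to treat $B$-regular $f$. Only $O(1)$ points of $Y$ have $\rho\le1/R$. Consider a ball of scale $j\le\log_2R$. Cut it into $O((R2^{-j})^{d-1})$ columns of width $1/R$, parallel to the axis of the large derivative. Two points of a column whose values differ by at most $1/R$ are at distance $O(2^j/R)$. Each column thus contributes $O(2^j)$ points. As $d\ge2$, the total over all balls is $O(R^{d-1}\log R)$. ∎

**Lemma 6 (A constrained maximum).** Fix $J$ and $\eta>0$. Let a set $Y$ of size $m^{d+o(1)}$ carry integer labels of modulus at most $m^{\kappa+\eta}$, each used at most $m^{d-\kappa+\eta}$ times. Then some family $\mathcal F$ of $J$-subsets with a common label sum satisfies
$$\mathbb E\max_{\mathbf y\in\mathcal F}\xi(\mathbf y)\ge\big(\sqrt{Jd-\kappa}-\sqrt{2\eta}-o(1)\big)\sqrt{2J\log m},$$
where the $\xi(y)$ are i.i.d. standard normal.

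*Proof.* Take the most frequent label sum. Then $|\mathcal F|\ge m^{Jd-\kappa-\eta-o(1)}$. Let $p=m^{\kappa/J-d}$ and define $u$ by $\mathbb P(\xi(y)>u)=p$. Then $Ju\sim\sqrt{2J(Jd-\kappa)\log m}$.

Let $N$ count the members of $\mathcal F$ on which all $J$ variables exceed $u$. Then $\mathbb EN\ge m^{-\eta-o(1)}$.

Fix a member. At most $m^{jd-\kappa+\eta+o(1)}$ members have exactly $j\ge1$ elements outside it, because the label of the last such element is determined. Multiplying this count by $p^j$ gives at most $m^{\eta+o(1)}$. Hence $\mathbb EN^2\le m^{\eta+o(1)}\mathbb EN$, and
$$\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2\ge m^{-2\eta-o(1)}.$$
By (F3), the expected maximum is at least $Ju-\sqrt{2J(2\eta+o(1))\log m}$. ∎

**Proof of Lemma 2.** Let $\Omega=m^{1-\eta}$ and fix $\delta>0$. For a suitable $C_\delta$ and all $|\omega_0|\le\Omega$,
$$S(\omega-\omega_0)\le(1+\delta)S(\omega)+S(0)\mathbf 1\{|\omega|\le C_\delta\Omega\}.$$
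Let $\bar k=(1+\delta)k+k_{\rm low}$ be the kernel whose spectral density is the right side.

Truncate the Taylor series of $e^{2\pi i\omega\cdot x}$ at degree $\lceil C'\Omega\rceil$, with $C'$ large. This shows that $k_{\rm low}\preceq2k_1+2k_2$ on $\mathcal A$, where $k_1$ has rank and diagonal $O(\Omega^d)$ and $k_2$ has diagonal $O(e^{-\Omega})$. Hence, for $|D|\le n$,
$$I_{\bar k}(D)-I_k(D)\le\delta\gamma_n+O(\Omega^d\log n).\tag{3}$$

The modulated kernel $k^{\omega_0}(x,y)=k(x,y)e^{2\pi i\omega_0\cdot(x-y)}$ satisfies $k^{\omega_0}\preceq\bar k$. The formula for $k_D$ shows that $(k^{\omega_0})_D=(k_D)^{\omega_0}$. By (F1), both $\bar k_D-k_D$ and $\bar k_D-(k_D)^{\omega_0}$ are positive semidefinite. They have the same diagonal, which we call $b(x)$.

If $|x-y|\ge1/\Omega$, we can choose $\omega_0$ with $\omega_0\cdot(x-y)=1/2$. The two kernels then differ at $(x,y)$ by $2k_D(x,y)$. It follows that $|k_D(x,y)|\le\sqrt{b(x)b(y)}$.

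Let $\bar\Sigma_t$ be the analogue of $\Sigma_t$ for $\bar k$. We have shown that $\Delta_t\le\operatorname{tr}(\bar\Sigma_t-\Sigma_t)$. Since $\Sigma_t\preceq KI$,
$$\log\det(\varsigma^2I+\bar\Sigma_t)-\log\det(\varsigma^2I+\Sigma_t)\ge\log\Big(1+\frac{\Delta_t}{\varsigma^2+K}\Big).$$
Sum over $t$ and use $\Delta_t\le1$, (3) and Lemma 8. This gives $\sum_t\Delta_t\le C(\delta+o(1))G_n$ with $C$ independent of $\delta$. ∎

**Proof of Lemma 3.** Put $\tau^2=\varsigma^2/r$. Note that $\bar v/\tau^2=2G_n/(JT)\to0$. For each kernel we will choose an integer $R\asymp m$ and a kernel $k'\preceq k$. By (F1), it suffices to prove (c) for $k'$.

*Warm-up.* Cut $\mathcal A$ into $R^d$ equal cells. Observe $N_0=\lceil m^{2\kappa}/\log m\rceil$ distinct points on the boundary of each cell. This takes $R^d\lceil N_0/K\rceil=o(T)$ rounds. Predicting $f(x)$ by the average of the observations for its cell gives mean squared error at most $m^{-2\kappa+o(1)}+\varsigma^2/N_0$. This proves (b).

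*Matérn, step 1: independent cells.* Take $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $[\delta,1-\delta]^d$. Let $\psi_j(x)=\psi(Rx-j)$ for $j\in\{0,\dots,R-1\}^d$. Fix an even integer $s_1\ge\nu+d/2$. We claim that for some $B_0$ independent of $R$, all $0\le s\le s_1$ and all $F=\sum_j\psi_jF_j$,
$$\int(\omega_*^2+|\omega|^2)^s|\hat F|^2\le\sum_j\int\big((1+\delta)|\omega|^2+B_0R^2\big)^s|\hat F_j|^2.\tag{4}$$
For $s=0$ this holds because the supports are disjoint. For $s=s_1$, the left side is the squared $L^2$ norm of a differential operator applied to $F$, so it splits over $j$. Leibniz's rule bounds the $j$th term by
$$\int\Big((1+\delta)|\omega|^{2s_1}+C_\delta\sum_{i<s_1}R^{2s_1-2i}|\omega|^{2i}\Big)|\hat F_j|^2,$$
which gives (4) for large $B_0$. A linear map that is a contraction for two pairs of $L^2$ weights is also a contraction for their geometric interpolants (Stein & Weiss, 1958). This gives (4) for the remaining $s$.

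Let $h$ be the stationary kernel with spectral density
$$S'(\omega)=c_\nu\big((1+\delta)|\omega|^2+B_0R^2\big)^{-\nu-d/2}.$$
At $s=\nu+d/2$, (4) says that $(F_j)\mapsto F$ is a contraction from a direct sum of copies of the RKHS of $h$ into the RKHS of $k$. Taking adjoints gives
$$k'(x,y):=\sum_j\psi_j(x)\psi_j(y)h(x,y)\preceq k.$$
Under $k'$, different cells are independent and the warm-up carries no information.

*Matérn, step 2: a raster scan.* Let $R=\lfloor am\rfloor$ for a small constant $a$, and let $N=R\lfloor(JT)^{1/d}/R\rfloor$. Then $N^d\sim JT$ and $N/m\to\infty$. List the points of $\mathbb Z^d/N$ in each set $(j+[2\delta,1-2\delta]^d)/R$ in lexicographic order. Let $X_i$ contain the $i$th point of every list. Property (a) holds for small $c$.

Let $v$ be the variance under $h$ at a listed point, given observations with noise variance $\tau^2$ at the earlier points of its list. We bound $v$ by the easy half of the prediction formula of Helson & Lowdenslager (1958). Considering the prediction error of the noisy lattice process gives
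$$v+\tau^2\ge\int_{[-1/2,1/2]^d}|P(\theta)|^2\big(\tau^2+N^dS'(N\theta)\big)d\theta,$$
where $P$ is a trigonometric polynomial whose lexicographically leading coefficient is 1. Jensen's formula, applied one variable at a time, gives $\int\log|P|\ge0$. Jensen's inequality then yields
$$\log(1+v/\tau^2)\ge N^{-d}\int_{[-N/2,N/2]^d}\log\big(1+N^dS'(\omega)/\tau^2\big)d\omega.$$

Substitute $\omega=m\omega'$ and use $N^d/\tau^2\sim n/\varsigma^2$. For small $a$ and large $T$, the integral is at least $(1-C\delta)2G_n$. Thus $v\ge(1-C\delta)\bar v$. Observing the point itself changes $v$ to $v/(1+v/\tau^2)$. Since $\bar v/\tau^2\to0$, the same lower bound holds with a larger $C$.

*Matérn, step 3: displacements.* Let $\phi$ be a feature map of $h$. For one list $x_1,x_2,\ldots$, put
$$A_i=I+\tau^{-2}\sum_{l\le i}\phi(x_l)\phi(x_l)^\top.$$
Step 2 says that $\|A_i^{-1/2}\phi(x_i)\|^2\ge(1-C\delta)\bar v$.

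We have $h(x,y)=R^{-2\nu}h_1(R(x-y))$ for a fixed continuous $h_1$. So $\|\phi(\tilde x)-\phi(x)\|^2/\bar v$ is arbitrarily small for $\tilde x\in\operatorname{seg}(x)$ once $c$ is small. After the warm-up, a cell receives at most $n/R^d=O(1/\bar v)$ observations. Choose $c$ so that each feature displacement is at most $\delta\sqrt{\bar v}$, and so that their squares sum to at most $\delta^2\varsigma^2$ in each cell.

The inequality $(x+y)^2\le(1+\delta)x^2+(1+1/\delta)y^2$ shows that the posterior precision under $D$ is at most $(1+2\delta)A_i$. The triangle inequality then gives variance at least $(1-C\delta)\bar v$ throughout $\operatorname{seg}(x_i)$. Independence of the cells proves (c).

*SE, step 1: a polynomial kernel.* Use coordinates $x=x_0+bz$, where $x_0$ is the centre of $\mathcal A$. Take $b<1/2$ so small that $w(z)=e^{-b^2|z|^2/2\ell^2}\ge1-\delta$ on $[-1,1]^d$. For a large fixed integer $p$, set
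$$R=\lfloor m/p\rfloor,\qquad\mathcal I=\{\beta\in\mathbb N_0^d:\beta_1\ge1,\ |\beta|\le p\},$$
$$\lambda_\beta=n^{-(|\beta|+d+1)/p},\qquad\phi(u)=\big(\sqrt{\lambda_\beta}\,u^\beta\big)_{\beta\in\mathcal I}.$$

Let $\mathsf T_j$ be the Chebyshev polynomials. Put $\pi_0=R^{-1/2}$ and $\pi_j=\sqrt{2/R}\,\mathsf T_j$ for $1\le j<R$, and use tensor products for multi-indices $j$. With independent standard Gaussian vectors $\theta_j\in\mathbb R^{\mathcal I}$, define
$$P(z)=\sum_{j\in\{0,\dots,R-1\}^d}\pi_j(z)\,\big\langle\theta_j,\phi(\mathsf T_R(z_1),\dots,\mathsf T_R(z_d))\big\rangle.$$
Let $k'$ be the covariance of $wP$.

The polynomial $\pi_j(z)\prod_e\mathsf T_R(z_e)^{\beta_e}$ has degree at most $q=R(|\beta|+d)$, and its coefficients have $\ell^1$ norm $e^{O(q)}$. By (2), its product with $w$ has squared RKHS norm at most
$$e^{O(q)}q!\le n^{(|\beta|+d)/p+o(1)}.$$
There are $n^{o(1)}$ such polynomials, so $k'\preceq n^{-1/p+o(1)}k\preceq k$. In particular, the $n^{o(1)}$ warm-up observations leave the precision of $\theta$ below $2I$.

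We may now ignore $w$. It only weakens observations, and it costs a factor $(1-\delta)^2$ in (c).

*SE, step 2: nearly independent points.* Let $U=[-\delta,\delta]^d$. For $|u|_\infty\le1/2$ and $l\in\{0,\dots,R-1\}^d$, let $z_l(u)$ be the point with coordinates $\cos\vartheta_e$, where $\vartheta_e=(\arccos u_e+2\pi l_e)/R$. Applying $\mathsf T_R$ to each coordinate of $z_l(u)$ returns $u$. Hence
$$\big(P(z_l(u))\big)_l=E(u)\,\mathbf h(u),\qquad\mathbf h(u)=\big(\langle\theta_j,\phi(u)\rangle\big)_j,\qquad E(u)_{lj}=\pi_j(z_l(u)).$$

In one dimension, the average over $l$ of $\cos(j\vartheta)$ is 0 if $R\nmid j$, and it is $u$ if $j=R$. It follows that $E^\top E=I+uF$, where $F_{jj'}=\mathbf 1\{j+j'=R\}$. In dimension $d$, the squared singular values of the square matrix $E(u)$ therefore lie in $[(1-\delta)^d,(1+\delta)^d]$ for $u\in U$.

The one-dimensional derivative $E'(u)$ has entries $\sqrt{2/R}\,(j/R)\sin(j\vartheta)/\sqrt{1-u^2}$. The same calculation with sines gives $\|\partial_2E(u)\|=O(1)$ for $|u|_\infty\le1/2$.

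Let $\Phi(s)$ be the average of $\phi\phi^\top$ over the slice $\{u\in U:u_1=s\}$. Norms on polynomials of degree at most $p$ are equivalent. So for $|u|_\infty\le1/2$ with $|u_1|\le\delta$,
$$|\partial_2(E\mathbf h)(u)|^2\le C_{p,\delta}\,\theta^\top(I\otimes\Phi(u_1))\theta.$$
Integrate in $u_2$ and apply Cauchy–Schwarz. For a small $c_0>0$, all $u\in U$ and all $|t_l|\le c_0$, we obtain
$$\sum_l\big|P(z_l(u+t_le_2))-P(z_l(u))\big|^2\le\delta^2\,\theta^\top(I\otimes\Phi(u_1))\theta.\tag{5}$$
Consequently, up to $r$ observations on each of these displaced segments add precision at most $\tau^{-2}I\otimes Q(u)$, where
$$Q(u)=(1+\delta)^{d+1}\phi(u)\phi(u)^\top+2\delta\,\Phi(u_1).$$

*SE, step 3: a sweep at constant variance.* Li et al. (2019) used designs with nearly equal variance increments in their lower bound for linear bandits. We build one as follows.

Let $v'=(1-C_1\delta)\bar v$ and $A_0=2I$. For $i\le JT/R^d$, choose a slice on which the maximum of $\phi^\top A_{i-1}^{-1}\phi$ equals $v'$. Let $u^{(i)}$ be a maximizer on that slice, and set $A_i=A_{i-1}+\tau^{-2}Q(u^{(i)})$.

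We check that such a slice exists. Each completed step $l$ has $\operatorname{tr}(A_{l-1}^{-1}Q(u^{(l)}))\le(1+C\delta)v'$. Therefore
$$\log\det A_{i-1}\le O(1)+(1+C\delta)(1-C_1\delta)\,2G_n/R^d.$$
Suppose that $\phi^\top A_{i-1}^{-1}\phi\le v'$ on all of $U$. Then $v'A_{i-1}$ dominates the average of $\phi\phi^\top$ over $U$. The Gram matrix of the monomials is fixed and nonsingular, and $v'=n^{-1+o(1)}$. So
$$\log\det A_{i-1}\ge\log n\sum_{\beta\in\mathcal I}\Big(1-\frac{|\beta|+d+1}p\Big)-o(\log n).$$
The sum is asymptotic to $p^d/(d+1)!$ as $p\to\infty$. For large $p$, the right side is thus at least $(1-\delta)2G_n/R^d$. This is a contradiction if $C_1=C_1(d)$ is large.

The slice maximum therefore exceeds $v'$ somewhere. It is continuous in $u_1$ and vanishes at $u_1=0$, so it takes the value $v'$.

Let $X_i$ consist of the points $x_0+bz_l(u^{(i)})$ whose angles all satisfy $|\sin\vartheta_e|\ge\delta$. This discards a fraction $O(\delta)$ of the $R^d$ points. The remaining points are $\Omega(1/m)$-separated, and the displacements in (5) cover $\operatorname{seg}(x)$ for small $c$. This proves (a).

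Under $D$, the covariance of $\theta$ is at least $I\otimes A_i^{-1}$. Also $A_i\preceq(1+o(1))A_{i-1}$, because $v'/\tau^2\to0$. Under the covariance $I\otimes A_i^{-1}$, every unit linear combination of the entries of $E\mathbf h(u^{(i)})$ has standard deviation at least $(1-C\delta)\sqrt{v'}$. By (5) and $\Phi(u_1^{(i)})\preceq v'A_i$, the displacements change this by at most $\delta\sqrt{v'}$. This proves (c). ∎

**Proof of Theorem 2.** By passing to subsequences, we may assume that $K$ is constant or that $K\to\infty$. By Lemma 8, we may interchange $\gamma_n$ and $G_n$.

**Part (i).** First let $K=Jr$ with $J$ fixed. Fix small $\delta,\eta>0$ and take the design of Lemma 3.

*The environment.* It first forces the warm-up by offering one super arm at a time. It then spends $\lfloor(1-\delta)|X_i|/J\rfloor$ rounds on each block $X_i$ in turn. These block rounds number between $(1-C\delta)T$ and $(1-\delta)T$. Any later rounds are arbitrary.

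In a round of block $X_i$, each offered super arm is built from $J$ unused points $x\in X_i$ by taking $r$ distinct points of each $\operatorname{seg}(x)$. The $J$ points behind the selected super arm then count as used. Thus Lemma 3(c) applies in every block round, and at least $\delta|X_i|$ points are unused.

Call the kernel *smooth* if it is SE or if $\nu>1$. Let $w_0=m^{-\kappa}/\log m$, and give $x\in X_i$ the label $\lfloor\mu_{t-1}(x)/w_0\rfloor$. Call round $t$ *good* if some set $Y$ of at least $\delta|X_i|/2$ unused points has these two properties:

1. Its labels satisfy the hypotheses of Lemma 6.
2. If the kernel is smooth, each $x\in Y$ has a point $\tilde x\in\operatorname{seg}(x)$ at which $\mu_{t-1}$ equals $w_0$ times the label of $x$.

Whether a round is good depends only on the past. For $\nu\le1$ we put $\tilde x=x$.

*Each block round is good with probability $1-o(1)$, uniformly over rounds and algorithms.* Fix $x\in X_i$ and let $g=f-\mu_{t-1}$. By Lemma 3(b), with probability $1-o(1)$,
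$$|g(x)|\le m^{-\kappa+\eta/3}.\tag{6}$$

For a smooth kernel, choose $\nu'\in(1,2)$, with $\nu'<\nu$ in the Matérn case. For a fixed small $h>0$ and large $T$,
$$\sup_{\operatorname{seg}(x)}|\partial_2g|\le\frac{|g(x\pm he_2)-g(x)|}h+C\|g\|_{C^{\nu'}}h^{\nu'-1},$$
where the sign keeps the point in $\mathcal A$. Letting $T\to\infty$ and then $h\to0$ shows that the left side tends to 0 in probability.

The derivative $\partial_2f$ is uniformly continuous, and $\partial_2f(x)$ has a fixed nondegenerate Gaussian law. Hence, with probability $1-o(1)$, we have $|\partial_2\mu_{t-1}|\ge1/(c\log m)$ on $\operatorname{seg}(x)$. In that case $\tilde x$ exists by the intermediate value theorem.

By Markov's inequality, with probability $1-o(1)$ all but $\delta|X_i|/2$ points of $X_i$ satisfy (6) and have a point $\tilde x$. Let $Y$ be the unused points among them.

Since $\mathbb E\|\mu_{t-1}\|_\infty\le\mathbb E\|f\|_\infty$, all labels have modulus at most $m^{\kappa+\eta}$ with probability $1-o(1)$. By (6), points of $Y$ with the same label have values of $f$ in an interval of length $3m^{-\kappa+\eta/3}$. Apply Lemma 5 to the deterministic set $X_i$, with $\eta/3$ in place of $\eta$. It bounds the number of such points by $m^{d-\kappa+\eta}$ with probability $1-o(1)$. This proves the claim.

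*Regret of a good round.* Take the family $\mathcal F$ of Lemma 6. For each of its members, the environment offers the union of clusters of $r$ distinct points near the corresponding $\tilde x$. In rounds that are not good, it offers any one super arm of the permitted form.

The functions $\mu_{t-1}$ and $k_{t-1}$ are continuous. By making the clusters tight enough, we may therefore compute as if each were $r$ copies of $\tilde x$, with arbitrarily small error.

For a smooth kernel, the offered super arms have equal posterior means. For $\nu\le1$, their means differ by at most $rJw_0=o(r\sqrt{\bar v})$. Whatever the agent selects, its conditional regret is at least the expected maximum of $f-\mu_{t-1}$ over $\mathcal S_t$, less this difference. By Lemma 3(c), (F2) and Lemma 6, it is at least
$$r\sqrt{(1-C\delta)\bar v}\,\big(\sqrt{Jd-\kappa}-\sqrt{2\eta}-o(1)\big)\sqrt{2J\log m}.$$

All other rounds have nonnegative regret. Sum over the block rounds and let $\delta,\eta\to0$ slowly. This gives
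$$\mathrm{BR}(T)\ge(1-o(1))\,\Psi\big(r(Jd-\kappa)\big).$$
For constant $K$, take $J=K$ and $r=1$. For $K\to\infty$, take $r=\lfloor K/J\rfloor$. Then $Jr\sim K$, which leaves $G_n$ and $\log m$ asymptotically unchanged. Letting $J\to\infty$ slowly proves (i).

**Parts (ii) and (iii).** Let $W_t$ denote the width computed from $g_t$, and put $Z_t=W_t(\mathcal A)$. Then
$$g_t(\mathbf a_t)\le Z_t\big(\sqrt{Kv_t}+K\epsilon\big).\tag{7}$$

*Step 1: any $K$.* Lemma 4(b) and (F3) give $\mathbb EZ_t^2\le(2d+o(1))\log m$ and $\mathbb E\max_tZ_t=O(\sqrt{\log n})$. By Lemma 1,
$$\mathrm{BR}(T)\le(1+o(1))\Psi(Kd)+O\big(KG_n\sqrt{\log n}+n\epsilon\sqrt{\log m}\big)=(1+o(1))\Psi(Kd).$$
This proves the first claim of (iii), and it proves (ii) when $K\to\infty$. From now on $K$ is constant. Then (1) gives $\sum_tv_t=O(G_n)$.

*Step 2: reduction to a level set.* Call a super arm $\mathbf a$ *settled* in round $t$ if $\sum_{a\in\mathbf a}\sigma^2_{t-1}(a)\le\bar v\log^2n$. Call round $t$ settled if $\mathbf a_t$ is.

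In an unsettled round, the right side of (7) is $O(Z_tv_t/(\sqrt{\bar v}\log n))$. These rounds therefore contribute $O(\sqrt{nG_n/\log n})=o(\Psi(1))$ in expectation. Over the settled rounds, (1) gives
$$\sum_{t\text{ settled}}v_t\le(2+o(1))\varsigma^2G_n.\tag{8}$$

Let $c_t$ be the largest posterior mean of a settled member of $\mathcal S_t$, or 0 if there is none. Let $Z_t'$ be the analogue of $Z_t$ for $f-\mu_{t-1}$. By (F3), the event
$$\mathcal B=\{Z_t\le\log n\text{ and }Z'_t\le\log n\text{ for all }t\}$$
has probability $1-o(1)$. On $\mathcal B$, both $g_t$ and $f-\mu_{t-1}$ are $O(\sqrt{\bar v}\log^2n)$ at every settled super arm. Since $\mathbf a_t$ maximizes $\mu_{t-1}+g_t$, every settled round then satisfies
$$|f(\mathbf a_t)-c_t|\le w_1:=\sqrt{\bar v}\log^3n.\tag{9}$$

Fix a small $\eta>0$. Below we choose an event $\mathcal R$, determined by $f$, with probability at least $1-\eta$. By (7), we always have $\sum_tg_t(\mathbf a_t)\le C\sqrt{G_n\sum_tZ_t^2}$. By Cauchy–Schwarz, the complement of $\mathcal R\cap\mathcal B$ contributes $O(\sqrt\eta\,\Psi(1))$.

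It remains to bound the settled rounds on $\mathcal R\cap\mathcal B$. Given $(f,H_t)$, the sample $g_t$ still has law $\mathcal{GP}(0,k_{t-1})$. Lemma 4 therefore applies to families that depend on $f$ and $c_t$.

*Step 3: Matérn.* Cut $\mathcal A$ into $R^d$ cells, with $R=\lceil m^{1+\eta}\rceil$. Let $\mathcal R$ be the event that the conclusion of Lemma 5 holds for the cell centres and that
$$|f(x)-f(y)|\le m^{-\kappa+2\eta}\quad\text{whenever }|x-y|\le m^{-1+\eta}.$$
Its probability tends to 1. For $s\le K$, define
$$\mathcal F_{t,s}=\Big\{\mathbf x\in\mathcal A^s:\ \Big|\sum_ij_if(x_i)-c_t\Big|\le2Km^{-\kappa+2\eta}\text{ for some }j_1,\dots,j_s\in\{1,\dots,K\}\Big\}.$$

Choose the $j_i$ and the first $s-1$ cells. On $\mathcal R$, the value of $f$ at the centre of the last cell is then confined to an interval of length $O(m^{-\kappa+2\eta})$. So $\mathcal F_{t,s}$ meets at most $m^{sd-\kappa+O(\eta)}$ products of cells. Define
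$$Y_t^2=\max_{s\le K}\big(W_t(\mathcal F_{t,s})^2+(K-s)Z_t^2\big).$$
Lemma 4 and (F3) bound the conditional mean of each width, and each has conditional variance at most 1. Hence
$$\mathbb E[\mathbf 1_{\mathcal R}Y_t^2]\le2\big(Kd-\kappa+O(\eta)\big)\log m.\tag{10}$$

In a settled round, let $\mathbf x=(x_1,\dots,x_s)$ be a maximal $m^{-1+\eta}$-separated subset of $\mathbf a_t$. Assign every other arm of $\mathbf a_t$ to an $x_i$ within that distance. Then (9) shows that $\mathbf x\in\mathcal F_{t,s}$. The posterior variance of $f(\mathbf x)$, for this fixed tuple, is at most $\sum_i\sigma^2_{t-1}(x_i)+K^2\Delta_t$.

Bound $g_t(\mathbf x)$ using $W_t(\mathcal F_{t,s})$, and bound the at most $K-s$ remaining arms using $Z_t$. Cauchy–Schwarz gives
$$g_t(\mathbf a_t)\le Y_t\big(\sqrt{v_t+K^2\Delta_t}+K\epsilon\big).$$
Sum over the settled rounds and use Cauchy–Schwarz, (8), (10) and Lemma 2. Their contribution is at most $(1+o(1))\Psi(Kd-\kappa+O(\eta))$. Letting $\eta\to0$ proves (ii).

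*Step 4: SE with $K=1$.* Let $\mathcal R$ be the event that $f$ is $B$-regular, with $B$ so large that $\mathbb P(\mathcal R)\ge1-\eta$. Put $r_0=e^{-(\log\log n)^2}$.

By Lemma 8, a ball of radius $r_0$ has maximum information gain $o(G_n)$. Apply (1) to the rounds played in each such ball around a point of $\mathcal C$. Other observations only reduce variances, so these rounds have $\sum v_t=o(G_n)$. By (7), they contribute $o(\Psi(1))$.

The rest of $\mathcal A$ is covered by $O(\log(1/r_0))=m^{o(1)}$ balls of scales $j\le\log_2(1/r_0)$. Consider one that meets the slab $\{|f-c_t|\le w_1\}$. Let it have centre $x_0$, radius $h$ and large derivative $\partial_if$. Define
$$F(z)=\frac{f(x_0+hz)-c_t}{h\,\partial_if(x_0)}.$$
For small $c_B$, on the complex polydisc $|z|_\infty\le5d$, the function $F$ is within $1/2$ of its affine part $F(0)+z_i+\sum_{l\ne i}b_lz_l$. Here $|b_l|\le1$. Also $|F(0)|\le d+1$, because the ball meets the slab and $w_1=o(r_0^2)$.

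Fix the other coordinates with $|z_l|\le2$. By Rouché's theorem, $F$ has exactly one zero in $|z_i|<5d$. This zero is holomorphic in the other coordinates, and it is real when they are real. Its graph, in the original coordinates, is a map $\zeta$ as in Lemma 4(c).

Each point of the slab in the ball has the form $\zeta(y)+se_i$ with $y\in[-1,1]^{d-1}$ and $|s|\le4B2^jw_1\le n^{-1/3}$. Let $Y_t$ be the width of the part of the slab covered by these balls. Lemma 4(c) and (F3) give
$$\mathbb E[\mathbf 1_{\mathcal R}Y_t^2]\le\big(2(d-1)+o(1)\big)\log m.$$
By (9), the remaining settled rounds satisfy $g_t(\mathbf a_t)\le Y_t(\sqrt{v_t}+\epsilon)$. By (8), they contribute at most $(1+o(1))\Psi(d-1)$. Letting $\eta\to0$ completes the proof. ∎

### A.3 Additional lemmas

The next lemma gives a leading constant for the polynomial entropy estimate used by Zheng (2026), and it allows one extra linear variable. The proof follows Dudley's random-sampling argument for packing numbers.

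**Lemma 7.** Fix $j\ge1$. Let $P(y,s)=P_0(y)+sP_1(y)$, where $P_0,P_1$ are centred jointly Gaussian polynomials of degree at most $q$ in $y\in\mathbb R^j$. As $q\to\infty$, uniformly in their law,
$$\mathbb E\sup_{\operatorname{sd}P>0}\frac{|P|}{\operatorname{sd}P}\le(1+o(1))\sqrt{2j\log q}.$$

*Proof.* Suppose the standardized values at $N\ge2$ points are pairwise at $L^2$ distance at least $u\in(0,2]$. The signs at any two of the points differ with probability at least $u/\pi$. Take $M=j+\lceil2\pi u^{-1}\log N\rceil$ independent copies $P^{(1)},\dots,P^{(M)}$. By a union bound, some realization gives the $N$ points distinct sign vectors.

The sign vector at $(y,s)$ is determined by two pieces of data:

- the signs at $y$ of all $P_0^{(a)}$, $P_1^{(a)}$ and $P_0^{(a)}P_1^{(b)}-P_0^{(b)}P_1^{(a)}$;
- the position of $s$ among at most $M$ ordered roots.

Any $L\ge j$ polynomials of degree at most $q$ in $j$ variables realize at most $(CqL/j)^j$ patterns in $\{-,0,+\}^L$ (Warren, 1968; Pollack & Roy, 1993). Thus $N\le C_jq^jM^{2j+1}$. Solving for $N$ gives
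$$\log N\le(1+o(1))\,j\log q+O(\log(4/u)).$$

Take a net at scale $u=1/\log q$. The expected maximum modulus over the net is at most $(1+o(1))\sqrt{2j\log q}$. Dudley's entropy integral over the smaller scales is $O(1/\sqrt{\log q})$. ∎

**Lemma 8.** Under Assumption 1, $\gamma_n\sim G_n$. For the SE kernel, the maximum information gain of a ball of radius $r_0=e^{-(\log\log n)^2}$ is $o(G_n)$.

*Proof.* Suppose $k(x,y)\preceq\sum_l\phi_l(x)\overline{\phi_l(y)}$ with $|\phi_l|^2\le\lambda_l$ on the domain. Then subadditivity gives
$$\gamma_n\le\tfrac12\sum_l\log(1+n\lambda_l/\varsigma^2).\tag{11}$$

*SE.* By (2), we may take $\lambda_\beta=\ell^{-2|\beta|}/\beta!$. Uniformly for $|\beta|\le2m$,
$$\log\lambda_\beta=-\big(|\beta|/m+o(1)\big)\log n.$$
The terms with $|\beta|>2m$ sum to $o(1)$. Since $\int_{\mathbb R_+^d}(1-|z|_1)_+\,dz=1/(d+1)!$, a Riemann sum gives $\gamma_n\le(1+o(1))G_n$.

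On the ball, stationarity allows $\lambda_\beta=(r_0/\ell)^{2|\beta|}/\beta!$. The terms with $|\beta|>\log n/\log(1/r_0)$ sum to $o(1)$. The others sum to $O((\log n)^{d+1}/(\log\log n)^{2d})=o(G_n)$.

*Matérn.* Fix $L>1$. By Poisson summation, the periodization $k_L$ of $k$ over $L\mathbb Z^d$ has Fourier coefficients $L^{-d}S(l/L)$. The difference $k-k_L$ is smooth near $\mathcal A\times\mathcal A$, because it involves only nonzero translates of the kernel. It therefore extends to a smooth symmetric $L$-periodic function of $(x,y)$. The Fourier coefficients $b_{ll'}$ of this extension decay rapidly.

The Hermitian matrix $(b_{ll'})$ is dominated by the diagonal matrix with entries $\sum_{l'}|b_{ll'}|$. Hence (11) applies with
$$\lambda_l=L^{-d}S(l/L)+\sum_{l'}|b_{ll'}|\sim c_\nu L^{2\nu}|l|^{-2\nu-d}.$$
A Riemann sum gives $\limsup\gamma_n/G_n\le L^{2\nu d/(2\nu+d)}$. Let $L\downarrow1$.

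*Lower bound.* Apply Lemma 3 with $J=r=1$; its proof does not use the present lemma. Observe the blocks in order and omit the warm-up, which can only increase variances. This makes between $(1-C\delta)n$ and $n$ observations, each at posterior variance at least $(1-C\delta)\bar v$. The chain rule gives
$$\gamma_n\ge\tfrac12(1-C\delta)\,n\log\big(1+(1-C\delta)\bar v/\varsigma^2\big)\sim(1-C\delta)^2G_n.$$
Let $\delta\to0$. ∎
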